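# A Direct Proof of the Convergence Rate of Distributed Dual Averaging in FINE

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of the FINE framework of Fu, Ma, Kong, Liang and Wang bounds the learning error of every node in terms of the number of iterations and the spectral gap of the network. The existing proofs of such bounds introduce a fictitious centralized algorithm, bound its regret, and transfer the bound to the real nodes. We remove this detour. Each node already minimizes a local model, and the average of the minimum values telescopes. The resulting proof has two short steps, both based on the quadratic growth of a strongly convex function around its minimizer. It covers every node, every norm and every non-decreasing step-size sequence. It gives the constant 16 of FINE under a weaker condition on the horizon than the original argument needs, and we show that some such condition is necessary.**

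## I. Introduction

In a crowdsensing network, devices that see different parts of a data record must fit a common model while talking only to their neighbors. FINE [1] does this in two stages. Distributed Record Completion (DRC) gives each node an estimate of the record. Distributed Dual Average (DDA) then minimizes a non-smooth convex training error. The main result, [1, Theorem 5], takes the accuracy of the records as a hypothesis. It states that after $T$ iterations on $n$ nodes with weight matrix $P$, each node has error

$$\mathcal O\left(\frac{1}{\sqrt T}\cdot\frac{\ln(T\sqrt n)}{1-\sigma_2(P)}\right).$$

Its proof follows Duchi, Agarwal and Wainwright [2], as do the later analyses known to us (Section VI). First, one averages the dual variables and builds from them a virtual primal sequence that no node computes. Second, one proves a centralized regret lemma for that sequence. Third, one transfers the bound to the nodes. Fourth, one estimates the disagreement in the network.

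We replace the first three stages by one recursion on the actual iterates. The contributions are the following.

- We prove the rate with no averaged dual variable, virtual sequence, conjugate function or separate regret lemma. The whole convergence argument is Section V-A, and it quotes no result from the optimization literature.
- We lose nothing in generality or constants. In particular, disagreement is paid for twice, where [1] and [2] pay for it three times.
- We state the hypotheses that the proof in [1] uses implicitly. Without them the printed theorem is false (Appendix B). We prove it in every case in which the original argument applies, and in further cases.

Section II sets up the problem and explains the idea, and Section III recalls the algorithm. Section IV states the theorems and Section V proves them. Earlier work is discussed in Section VI, and Section VII concludes. The appendices contain extensions and counterexamples, none of which the main proof uses.

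## II. System Model and Problem Formulation

### A. System Model

There are $n\ge2$ nodes. They communicate through a doubly stochastic matrix $P$, not necessarily symmetric, whose second largest singular value is $\sigma=\sigma_2(P)<1$. The matrix $P^{\top}$ preserves the space of zero-sum vectors. Since $\mathbf 1$ is an eigenvector of $PP^{\top}$ for its largest eigenvalue $1$,

$$\|P^{\top}v\|_2\le\sigma\|v\|_2\qquad\text{for all } v\perp\mathbf 1. \tag{1}$$

The true record is $y^*$. Node $i$ holds an estimate $\hat y_i$ and an error function $f_i(\theta,y)$. The parameter $\theta$ lies in a closed convex set $\Theta\subset\mathbb R^Q$ containing $0$. We fix any norm $\|\cdot\|$ on $\mathbb R^Q$ and write $\|\cdot\|_*$ for its dual.

### B. Problem Formulation

Put $F_i(\theta)=f_i(\theta,\hat y_i)$, and define

$$F(\theta)=\frac1n\sum_{i=1}^nF_i(\theta),\qquad f(\theta,y)=\frac1n\sum_{i=1}^nf_i(\theta,y). \tag{2}$$

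The nodes minimize $F$. Their outputs are compared with a fixed $\theta^*\in\Theta$, for instance a minimizer of $f(\cdot,y^*)$. We use three assumptions.

**(A.1) Prox-function:** $\phi:\Theta\to[0,\infty)$ is lower semicontinuous and $\tau$-strongly convex with respect to $\|\cdot\|$, and $\phi(0)=0$.

**(A.2) Error functions:** Each $F_i$ is convex and $L$-Lipschitz, and the subgradients used have dual norm at most $L$.

**(A.3) Records:** Each $f_i(\theta,\cdot)$ is $L$-Lipschitz for a given norm on records, and $\|\hat y_i-y^*\|\le C_{err}$ for all $i$.

**Remark:** These are the conditions used in the proofs of [1], including the factor $1/n$ in (2). The statement in [1] bounds only the bias of $\hat y_i$. Its proof, however, uses Lipschitz continuity in the record and the actual record error; see [1, Eq. (71)]. A bound on the bias does not suffice (Appendix B), while a bound on the expected error does (Appendix A).

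### C. Proof Design Insights

A node chooses its parameter by minimizing a model, which is a linear function plus a multiple of $\phi$. Averaging the dual variables of its neighbors amounts to averaging their models. Now *the minimum of an average is at least the average of the minima*. Communication can therefore only raise the mean of the minimum values.

The new subgradients raise this mean by about the current optimization error. On the other hand, the mean never exceeds the common value of the models at $\theta^*$. Hence the errors have a small sum.

## III. Algorithm

Let $\omega(1)\le\omega(2)\le\cdots$ be positive step-sizes. As in the analysis of [1], the dual variables start from zero, so $\mu_i(1)=0$. Appendix A treats other starting values. At time $t\ge1$, node $i$ has the model

$$M_i^t(x)=\langle\mu_i(t),x-\theta^*\rangle+\omega(t)\phi(x). \tag{3}$$

It computes $\theta_i(t)=\arg\min_{x\in\Theta}M_i^t(x)$, takes a subgradient $g_i(t)\in\partial F_i(\theta_i(t))$, and sets

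$$\mu_i(t+1)=\sum_{j}P_{ij}\mu_j(t)+g_i(t). \tag{4}$$

The output of node $k$ is

$$\hat\theta_k(T)=\frac1T\sum_{t=1}^T\theta_k(t). \tag{5}$$

The point $\theta^*$ only shifts (3) by a constant, so the nodes need not know it. This is the DDA iteration of [1, Eqs. (7)–(9)].

## IV. Main Properties of DDA

Throughout, let

$$K=\frac{2+\ln(n/2)}{1-\sigma},\qquad \Lambda=\frac{\ln(T\sqrt n)}{1-\sigma}.$$

The constant $K$ does not depend on $T$. Since $\ln 8>2$, we have $K\le2\Lambda$ for $T\ge2$. We begin with general step-sizes.

**Theorem 1.** *Under* **A.1** *and* **A.2**, *for every node $k$ and every $T\ge1$,*

$$F(\hat\theta_k(T))-F(\theta^*)\le\frac{\omega(T)}{T}\phi(\theta^*)+\frac{L^2}{\tau T}\Big(\frac12+2K\Big)\sum_{t=1}^T\frac1{\omega(t)}. \tag{6}$$

The main theorem of [1] follows by substitution. The notation of [1] leaves open at which record the output is evaluated, so we cover all three readings. Let

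$$\mathrm{Err}_k=\max\big\{F(\hat\theta_k(T)),\ f(\hat\theta_k(T),y^*),\ f(\hat\theta_k(T),\hat y_k)\big\}-f(\theta^*,y^*).$$

**Theorem 2.** *Assume* **A.1–A.3**, *with $\omega(t)=A\sqrt t$ and $C_{err}=2L\Lambda/(A\sqrt T)$ for some $A>0$. For every node $k$ and every $T\ge1$,*

$$\mathrm{Err}_k\le\frac{A\phi(\theta^*)}{\sqrt T}+\frac{L^2}{A\sqrt T}\Big(\frac{1+4K}{\tau}+6\Lambda\Big). \tag{7}$$

*In particular,*

$$\mathrm{Err}_k\le\frac{16L^2}{A\sqrt T}\cdot\frac{\ln(T\sqrt n)}{1-\sigma_2(P)} \tag{8}$$

*whenever*

$$\frac{A^2\phi(\theta^*)}{L^2}+\frac{1+4K}{\tau}\le10\Lambda. \tag{9}$$

*Condition (9) holds for all sufficiently large $T$, whatever the other parameters. For $T=1$, one may replace $K$ by $0$ in (7) and (9).*

**Remark:** Inequality (8) is printed in [1] with no condition on $T$. Its derivation drops a factor $1/\tau$ after [1, Eq. (31)], which is justified when $\tau\ge1$. The final inequality of that derivation is equivalent to

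$$\frac{A^2\phi(\theta^*)}{L^2}+18+\frac1\tau\le2\Lambda. \tag{10}$$

These two requirements imply (9), because $4K\le8\Lambda$ (with $K$ replaced by $0$ if $T=1$). Thus Theorem 2 contains every case established in [1].

**Remark:** Suppose $\phi(\theta^*)\le R^2$ and take $\omega(t)=(L/R)\sqrt{(1+4K)t/\tau}$. Then the right side of (6) is at most $2RL\sqrt{(1+4K)/(\tau T)}$. So Theorem 1 also gives the $(1-\sigma)^{-1/2}$ scaling of [2, Theorem 2].

## V. Proof of Theorems

### A. Proof of Theorem 1

*Proof:* Write

$$m_i(t)=\min_{x\in\Theta}M_i^t(x),\qquad \Delta(t)=\max_{i,j}\|\theta_i(t)-\theta_j(t)\|.$$

The model $M_i^t$ is $\tau\omega(t)$-strongly convex with minimizer $\theta_i(t)$, so

$$M_i^t(x)\ge m_i(t)+\frac{\tau\omega(t)}2\|x-\theta_i(t)\|^2\qquad\text{for all }x\in\Theta. \tag{11}$$

(Apply strong convexity at $(1-s)\theta_i(t)+sx$, where the model is at least $m_i(t)$, divide by $s$, and let $s\downarrow0$.) Below we omit the time argument when it is $t$.

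*1) The minimum values telescope.* Use (4) together with $\omega(t+1)\phi\ge\omega\phi$, and then (11). For every $x\in\Theta$,

$$\begin{aligned}M_i^{t+1}(x)&\ge\sum_jP_{ij}\Big[M_j^t(x)+\langle g_i,x-\theta^*\rangle\Big]\\&\ge\sum_jP_{ij}\Big[m_j+\langle g_i,\theta_j-\theta^*\rangle+\frac{\tau\omega}2\|x-\theta_j\|^2-L\|x-\theta_j\|\Big].\end{aligned}$$

The last two terms in the bracket sum to at least $-L^2/(2\tau\omega)$. Therefore

$$m_i(t+1)\ge\sum_jP_{ij}\Big[m_j+\langle g_i,\theta_j-\theta^*\rangle\Big]-\frac{L^2}{2\tau\omega}. \tag{12}$$

By the subgradient inequality at $\theta_i$ and **A.2**,

$$\langle g_i,\theta_j-\theta^*\rangle\ge F_i(\theta_i)-F_i(\theta^*)-L\Delta\ge F_i(\theta_k)-F_i(\theta^*)-2L\Delta.$$

Insert this in (12), average over $i$, and sum over $t\le T$. The columns of $P$ sum to one, so the mean of the $m_i$ telescopes. It starts at $0$. We may take $\omega(T+1)=\omega(T)$ without changing the output, and then $m_i(T+1)\le M_i^{T+1}(\theta^*)=\omega(T)\phi(\theta^*)$. Hence

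$$\sum_{t=1}^T\big[F(\theta_k(t))-F(\theta^*)\big]\le\omega(T)\phi(\theta^*)+\sum_{t=1}^T\Big[\frac{L^2}{2\tau\omega(t)}+2L\Delta(t)\Big]. \tag{13}$$

*2) The nodes stay close.* Add (11) for node $i$ at $x=\theta_j$ to (11) for node $j$ at $x=\theta_i$. This gives $\tau\omega\|\theta_i-\theta_j\|^2\le\langle\mu_i-\mu_j,\theta_j-\theta_i\rangle$, so

$$\tau\omega\|\theta_i-\theta_j\|\le\|\mu_i-\mu_j\|_*. \tag{14}$$

By (4), $\mu_i(t)=\sum_{r=0}^{t-2}\sum_l(P^r)_{il}\,g_l(t-1-r)$. Any two rows of $P^r$ are probability vectors, so their $\ell_1$ distance is at most $2$. By (1) and Cauchy–Schwarz, it is also at most $\sqrt{2n}\,\sigma^r$. With $a_r=\sqrt{n/2}\,\sigma^r$, we obtain

$$\|\mu_i-\mu_j\|_*\le2L\sum_{r\ge0}\min(1,a_r). \tag{15}$$

The interval $[a_{r+1},a_r]$ has length $(1-\sigma)a_r$. So $(1-\sigma)$ times the series is a lower Riemann sum of the non-increasing function $\min(1,1/u)$:

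$$2\sum_{r\ge0}\min(1,a_r)\le\frac{2}{1-\sigma}\int_0^{a_0}\min(1,1/u)\,du=\frac{2(1+\ln a_0)}{1-\sigma}=K. \tag{16}$$

Thus $\Delta(t)\le LK/(\tau\omega(t))$. Substituting in (13), dividing by $T$ and using the convexity of $F$ gives (6). ∎

### B. Proof of Theorem 2

*Proof:* By **A.3**, both $F$ and $f(\cdot,\hat y_k)$ are within $LC_{err}$ of $f(\cdot,y^*)$ on $\Theta$. Hence

$$\mathrm{Err}_k\le F(\hat\theta_k(T))-F(\theta^*)+3LC_{err}.$$

Theorem 1 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give (7), and (7) with (9) gives (8). The left side of (9) does not depend on $T$, while $\Lambda\to\infty$. Finally, $\Delta(1)=0$, so for $T=1$ the term containing $K$ does not arise from (13). ∎

## VI. Related Work

Dual averaging is due to Nesterov [3]. The distributed algorithm and its spectral-gap analysis are due to Duchi, Agarwal and Wainwright [2], which is the closest earlier work. FINE [1] adds the record error to that analysis.

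Later proofs keep the comparison with a centralized method. This includes Colin et al. [4] for gossip dual averaging and Wan et al. [5] in the online setting. A compact recent version, for a barrier variant in the Euclidean norm, is that of Lu, Pedramfar and Aggarwal [6, Lemmas 2–5]. It still defines a hypothetical averaged problem, bounds the regret of its minimizers, and compares them with the local ones.

In that line of proof, a telescoping argument yields only the centralized regret lemma, and the reduction to that lemma is additional work. Step 1 of Section V-A is a telescoping argument of the same size, but it yields the network inequality (13) directly.

The individual tools are known. Tracking the minimum value of a regularized model is the idea behind Nesterov's estimate sequences [7], and it is standard for follow-the-regularized-leader [8]. With one node, (12) is that classical inequality. Summing a local potential that communication can only improve is familiar from distributed projected gradient methods, where the potential is the squared Euclidean distance to the optimum [9], [10, Section 2.3.3]. Our contribution is to use the local minimum values as such a potential for DDA. We have not found this in the literature.

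Step 2 is the usual stability and mixing estimate of [2], applied to pairs of nodes, with an integral in place of the split at a mixing time. The absence of $\ln T$ from $K$ is not new: see [5, Lemma 11] and [6, Lemma 2].

## VII. Conclusion

The convergence rate of DDA follows from two uses of the growth inequality (11). Applied across one iteration, it makes the local minimum values telescope. Applied across two nodes, it keeps their parameters close. This proves the main theorem of FINE, with its implicit hypotheses stated, without comparison to a centralized algorithm.

## Appendix A

This appendix covers the other variants of the result that appear in [1].

### A. Random Subgradients and Records

Suppose that $\|g_i(t)\|_*\le L$, and that the conditional mean of $g_i(t)$, given the records and the past, lies in $\partial F_i(\theta_i(t))$. Every inequality in Section V-A that does not rely on the subgradient inequality holds on each sample path. The subgradient inequality holds in expectation, since $\theta_i(t)$ is bounded and determined by the past. Thus (6) holds in expectation.

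Section V-B then bounds $\mathbb E[\mathrm{Err}_k]$ by the same expressions. For this it suffices that $\mathbb E\|\hat y_i-y^*\|\le C_{err}$ for all $i$.

### B. Non-zero Starting Values

The pseudocode in [1] starts the dual variable at the local record. More generally, let $\|\mu_i(1)\|_*\le B$ for all $i$. Two estimates change.

First, $\phi(x)\ge\frac\tau2\|x\|^2$ gives $m_i(1)\ge-B\|\theta^*\|-B^2/(2\tau\omega(1))$. Second, the right side of (15) gains $2B\min(1,a_{t-1})$, whose sum over $t$ is at most $BK$ by (16). The bounds (6) and (7) therefore gain only

$$\frac1T\Big(B\|\theta^*\|+\frac{B^2+4LBK}{2\tau\omega(1)}\Big).$$

For fixed $B$, inequality (8) still holds for all sufficiently large $T$.

### C. The Three-term Error Bound

The intermediate result [1, Theorem 4] is not needed above, but it follows from the same inequalities. Let $\bar\mu$ and $\bar g$ be the node averages, so that $\bar\mu(t+1)=\bar\mu(t)+\bar g(t)$. Let $\varphi(t)$ minimize (3) with $\bar\mu(t)$ in place of $\mu_i(t)$.

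Inequality (12) used only the norm bound on the $g_i$. Applying it to a single node with inputs $\bar g(t)$ and summing gives

$$\frac1T\sum_{t=1}^T\langle\bar g(t),\varphi(t)-\theta^*\rangle\le\frac{\omega(T)}T\phi(\theta^*)+\frac{L^2}{2\tau T}\sum_{t=1}^T\frac1{\omega(t)}=:OPT.$$

As in (14), $d_i:=\|\theta_i-\varphi\|\le\|\mu_i-\bar\mu\|_*/(\tau\omega)$. By **A.2**,

$$\langle g_i,\varphi-\theta^*\rangle\ge F_i(\theta_k)-F_i(\theta^*)-L(2d_i+d_k).$$

Averaging over $i$ and $t$, and using convexity and **A.3**, we get

$$\begin{aligned}F(\hat\theta_k(T))-f(\theta^*,y^*)\le{}&OPT+LC_{err}\\&+\frac{L}{\tau T}\sum_{t=1}^T\frac1{\omega(t)}\Big[\frac2n\sum_i\|\bar\mu(t)-\mu_i(t)\|_*+\|\bar\mu(t)-\mu_k(t)\|_*\Big].\end{aligned}$$

This is the bound $OPT+NET+SAMP$ of [1], with the factor $1/\tau$ of [1, Eq. (31)] retained.

## Appendix B

We show that two of the corrections to the printed statement are necessary. In both examples the network is arbitrary, $\Theta=\mathbb R$, $\phi(\theta)=\theta^2/2$ and $A=\tau=1$. The hypothesis $\phi(\theta^*)\le A^2$ of [1] holds in both.

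### A. A Condition on the Horizon Is Needed

Let $f_i(\theta,y)=L|\theta-1|$ and $\theta^*=1$, with exact records. Then $|\theta_k(t)|=|\mu_k(t)|/\sqrt t\le L\sqrt t$, so

$$\mathrm{Err}_k\ge L(1-L\sqrt T).$$

The right side of (8) is proportional to $L^2$. For any fixed $T$, inequality (8) therefore fails once $L$ is small enough.

### B. A Bound on the Bias Is Not Enough

Let $f_i(\theta,y)=\frac12(|\theta-y|+|y|)$, $L=1$ and $y^*=\theta^*=0$. Give all nodes the same record $\hat y$, equal to $\pm1$ with equal probability. The bias is zero and $f(\theta^*,y^*)=0$, yet $F=f(\cdot,\hat y)\ge\frac12$ everywhere.

Moreover, Theorem 1 with comparison point $\hat y$ gives $\hat\theta_k(T)\to\hat y$, so $f(\hat\theta_k(T),y^*)\to\frac12$. The error does not tend to zero under any of the three readings.
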